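\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\loc}{\mathit{loc}}

\begin{document}

\title{Cooperative Tasking for Deterministic Automata: Counterexamples and a Short Proof of a Corrected Decomposability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{KL}, Karimadini and Lin stated that a deterministic task automaton is bisimilar to the parallel composition of its natural projections if and only if four conditions, $DC1$--$DC4$, hold. That statement cannot be proved at full strength: we give automata with four states and two agents that refute each direction. We then give short, self-contained proofs of corrected statements. For every deterministic automaton and any finite number of agents, decomposability is equivalent to $DC1$, $DC2$ and amended forms of $DC3$ and $DC4$. The four original conditions are correct under two additional assumptions: the local automata generate only projections of legal strings, and the agents can be placed on a tree so that those sharing any one event are connected. Neither assumption can simply be dropped, but the second is not needed if $DC3$ is imposed on $n$ strings, one per agent, instead of two.
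\end{abstract}

\section{INTRODUCTION}

Top-down design of a multi-agent system starts from one specification for the team and derives from it a task for each member. When the specification is an automaton, a local task can be obtained by contracting the transitions that the agent does not observe. The specification is called decomposable if these local tasks, running in parallel, are bisimilar to it. Controllers for a decomposable specification can be designed one agent at a time.

This question has been studied for several notions of equivalence. For languages it leads to the separability of Willner and Heymann \cite{WH}. Morin \cite{Morin} and Castellani, Mukund and Thiagarajan \cite{CMT} characterized products of transition systems up to isomorphism through local equivalences on states, and \cite{CMT} also treats deterministic implementations up to bisimulation; see the survey \cite{Mukund}. For the local tasks obtained by contraction, Karimadini and Lin proposed four conditions $DC1$--$DC4$ as necessary and sufficient, first for two agents \cite{KL2} and then for $n$ agents \cite[Theorem 1]{KL}. All references to \cite{KL} concern the technical report; we have not examined the text of the journal version \cite{KLK}.

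Our aim was a simpler proof of \cite[Theorem 1]{KL}. This aim cannot be met as posed, because \emph{the theorem is false in both directions}. There are two separate obstacles. First, $DC3$ combines two strings at a time, whereas three agents may follow three different strings. Second, contraction can create local strings that are not projections of any legal string. We call the projections \emph{exact} when this does not happen. We know of no earlier report that the theorem fails.

Besides the counterexamples, we prove the following for deterministic task automata.
\begin{itemize}
\item With no further assumption, decomposability is equivalent to $DC1$, $DC2$ and two amended conditions $DC3'$, $DC4'$ (Theorem \ref{general}).
\item If the projections are exact, it is equivalent to $DC1$, $DC2$, $DC4$ and the $n$-string form of $DC3$ (Theorem \ref{original}(a)).
\item If the projections are exact and the event sets are forest-like (Definition \ref{forest}; two event sets always are), the statement of \cite{KL} holds unchanged (Theorem \ref{original}(b)).
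\end{itemize}

The argument in \cite{KL} classifies interleavings of whole strings, builds two simulations and then compares them. The proof of Theorem \ref{general} asks only which single event can follow a legal string. Its ingredients are elementary and have precedents. Comparing globally and locally enabled events is the method of \cite{Morin,CMT}, and Lemma \ref{necessary} is the familiar closure property of separable languages. The gluing along a tree in Theorem \ref{original}(b) adapts an idea from acyclic database schemes \cite{BFMY}; related reductions for languages are studied in \cite{LMWS}. No result of these papers, or of \cite{KL,KL2}, is used in the proofs.

Section \ref{formulation} fixes the notation, recalls the four conditions and presents the counterexamples. Section \ref{main} contains the corrected theorems, and Section \ref{conclusion} concludes. The lemmas are proved in the appendices.

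\section{PROBLEM FORMULATION}\label{formulation}

The setting is that of \cite{KL}. There are $n\ge 2$ agents with event sets $E_1,\dots,E_n$ and $E=\bigcup_i E_i$. Put $\loc(e)=\{i: e\in E_i\}$. An event $e$ is \emph{private} if $|\loc(e)|=1$ and \emph{shared} otherwise. Two events are \emph{independent} if no $E_i$ contains both.

\begin{definition}(Automaton)
An automaton $A=(Q,q_0,E,\delta)$ has states $Q$, all reachable from the initial state $q_0$, and transitions labelled by $E$. The set of states reached from $q$ on a string $s$ is $\delta(q,s)$. If it is nonempty, we write $\delta(q,s)!$ and say that $q$ \emph{enables} $s$. The language $L(A)=\{s:\delta(q_0,s)!\}$ is prefix-closed. The automaton is \emph{deterministic} if each $\delta(q,s)$ has at most one element, which is then also written $\delta(q,s)$. By $A(q)$ we mean $A$ started at $q$.
\end{definition}

\begin{definition}(Natural projections)
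For $F\subseteq E$, the map $p_F$ erases from a string the events outside $F$, and $p_i=p_{E_i}$. Let $\sim_i$ be the least equivalence on $Q$ that relates the two ends of every transition labelled outside $E_i$, and let $[q]_i$ be the class of $q$. The automaton $P_i(A)=(Q_i,[q_0]_i,E_i,\delta_i)$ has these classes as states. It has a transition $[q]_i\xrightarrow{e}[q']_i$ for each transition $q\xrightarrow{e}q'$ of $A$ with $e\in E_i$.
\end{definition}

\begin{definition}(Parallel composition)
The composition $\|_i A_i$ of automata $A_i$ over $E_i$ runs on tuples of local states, starting from the tuple of initial states. A tuple enables $e$ when its $i$-th coordinate enables $e$ for every $i\in\loc(e)$. Each of these coordinates then takes any of its $e$-transitions, and the others stay fixed.
\end{definition}

\begin{definition}(Bisimulation and decomposability)
A simulation from $A$ to $A'$ is a relation $R$ between their states that relates the initial states and has this property: if $qRr$ and $q\xrightarrow{e}q'$, then $r\xrightarrow{e}r'$ for some $r'$ with $q'Rr'$. We write $A\prec A'$ if one exists. If $R^{-1}$ is also a simulation, then $R$ is a bisimulation and $A\cong A'$. The automaton $A$ is \emph{decomposable} if $A\cong\|_i P_i(A)$.
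\end{definition}

Throughout, $A_S=(Q,q_0,E,\delta)$ is a deterministic task automaton, and
\[
L=L(A_S),\quad L_i=L(P_i(A_S)),\quad B=\|_i P_i(A_S),\quad X_i(w)=\delta_i([q_0]_i,p_i(w)).
\]
The strings in $L$ are called \emph{legal}. Induction on the length of $w$ gives two facts:
\begin{gather}
\text{the set of states that $B$ reaches on $w$ is } X_1(w)\times\dots\times X_n(w), \label{product}\\
[q]_i\in X_i(w)\ \text{ whenever $A_S$ reaches $q$ on $w$.} \label{class}
\end{gather}
Hence $L(B)=\bigcap_i p_i^{-1}(L_i)$ and $p_i(L)\subseteq L_i$. These facts do not use determinism.

\begin{definition}(Exact projections)
The projections of an automaton $A$ are \emph{exact} if $L(P_i(A))=p_i(L(A))$ for every $i$.
\end{definition}

An automaton whose graph is a rooted tree has exact projections. Indeed, each class of $\sim_i$ is a subtree that can be entered only at its top state, and all its states are reached from the top by events outside $E_i$. So every path of $P_i(A)$ from its initial state lifts to a path of $A$ from the root.

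\begin{definition}(Forest-like event sets)\label{forest}
The event sets are \emph{forest-like} if there is a tree on $\{1,\dots,n\}$ in which every set $\loc(e)$ is connected. This covers the tree-like and forest-like architectures of \cite{LMP}, and it always holds for $n=2$.
\end{definition}

Theorem 1 of \cite{KL} asserts that $A_S$ is decomposable if and only if the following conditions hold.
\begin{itemize}
\item $DC1$: For independent $e_1,e_2$ and $q\in Q$, if $\delta(q,e_1)!$ and $\delta(q,e_2)!$, then $\delta(q,e_1e_2)!$ and $\delta(q,e_2e_1)!$.
\item $DC2$: For independent $e_1,e_2$, $q\in Q$ and $s\in E^*$, $\delta(q,e_1e_2s)!\Leftrightarrow\delta(q,e_2e_1s)!$.
\item $DC3$: Let $q$ enable $s_1$ and $s_2$, and suppose that $p_{E_i\cap E_j}(s_1)$ and $p_{E_i\cap E_j}(s_2)$ begin with the same event for some $i\ne j$. Then $\|_k P_k(A)\prec A_S(q)$, where $A$ consists of two branches, labelled $s_1$ and $s_2$, from a common initial state.
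\item $DC4$: For every $i$, $x\in Q_i$, $e\in E_i$, $x_1,x_2\in\delta_i(x,e)$ and $t\in E_i^*$, $\delta_i(x_1,t)!\Leftrightarrow\delta_i(x_2,t)!$.
\end{itemize}

For $m\ge2$, let $DC3_m$ be the condition $DC3$ with $m$ branches $s_1,\dots,s_m$, all enabled at $q$, some two of which meet the requirement on first events. As in $DC3$, the strings need not be distinct. Thus $DC3_2$ is $DC3$.

The conclusion of $DC3_m$ has a plain form. Simulation by a deterministic automaton is the same as language inclusion (relate the states reached on a common string). Also, the automaton $A$ is a tree, so its projections are exact. By (\ref{product}) applied to $A$, the conclusion therefore says:
\begin{equation}\label{mix}
\delta(q,t)!\ \text{ whenever each $p_i(t)$ is a prefix of one of } p_i(s_1),\dots,p_i(s_m).
\end{equation}

Each of the next three examples refutes \cite[Theorem 1]{KL}.

\begin{example}(Sufficiency fails for three agents, even on a tree)\label{three}
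Let $E=\{a_1,a_2,a_3,e\}$ and $E_i=E\setminus\{a_i\}$ for $i=1,2,3$. Let $A_S$ be the tree with seven states
\[
q_0\xrightarrow{a_k}q_k\xrightarrow{e}q_k',\qquad k=1,2,3.
\]
No two events are independent, so $DC1$ and $DC2$ hold. The projection $P_i$ merges only $q_0$ and $q_i$. The result is deterministic, so $DC4$ holds.

For $DC3$, two strings $s_1,s_2$ enabled at a state contain at most two of the $a_k$, so both lie in one $E_i^*$. A string $t$ as in (\ref{mix}) uses only events of $s_1$ and $s_2$. Hence $t=p_i(t)$ is a prefix of $s_1$ or $s_2$, and it is enabled.

However, every $[q_0]_i=\{q_0,q_i\}$ enables $e$. So $e\in L(B)\setminus L$, and $A_S$ is not decomposable.
\end{example}

\begin{example}(Sufficiency fails for two agents)\label{two}
Let $E_1=\{a,b,c,e_1\}$ and $E_2=\{a,b,c,e_2\}$. Let $A_S$ have four states and the six transitions
\[
q_0\xrightarrow{a}q_1,\qquad q_0\xrightarrow{b}q_2,\qquad q_1\xrightarrow{c,\ e_1}q_3,\qquad q_2\xrightarrow{c,\ e_2}q_3.
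\]
The only independent events are $e_1$ and $e_2$. They are never enabled together or in succession, so $DC1$ and $DC2$ hold. Two strings enabled at one state and having the same first shared event lie both in $E_1^*$ or both in $E_2^*$. So $DC3$ holds as in Example \ref{three}. The projection $P_1$ merges $q_2$ with $q_3$, and $P_2$ merges $q_1$ with $q_3$. In each case the only transition from the merged state is a $c$-loop. Both projections are deterministic, so $DC4$ holds.

However, $ae_1c\in L_1$ and $ac\in L_2$. So $ae_1c\in L(B)\setminus L$, and $A_S$ is not decomposable.
\end{example}

\begin{example}(Necessity fails for two agents)\label{four}
Let $E_1=\{a\}$ and $E_2=\{a,b\}$. Let $A_S$ have four states and the transitions
\[
q_0\xrightarrow{b}q_1\xrightarrow{b}q_2,\qquad q_0\xrightarrow{a}q_2,\qquad q_1\xrightarrow{a}q_3.
\]
Then $P_2(A_S)=A_S$, while $P_1(A_S)$ has the states $x=\{q_0,q_1,q_2\}$ and $y=\{q_3\}$, with $\delta_1(x,a)=\{x,y\}$. Since $x$ enables $a$ and $y$ does not, $DC4$ fails.

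Nevertheless, $A_S$ is decomposable. In $B$, the first agent stays at $x$, where it enables $a$, until $a$ occurs. After that the second agent is at $q_2$ or $q_3$ and enables no event. The first agent thus never blocks the second, and relating each reachable state of $B$ to its second coordinate gives a bisimulation.
\end{example}

\begin{remark}(Where the original argument fails)
The proof of \cite[Lemma 2]{KL} passes from pairs of strings to larger families by distributing $p_i$ and $p_i^{-1}$ over unions. The intersection over $i$ then has terms involving three or more strings, and no pair accounts for them (Example \ref{three}). In addition, the proofs of \cite[Lemmas 2 and 3]{KL} treat paths of $P_i(A_S)$ as projections of paths of $A_S$, which they need not be (Examples \ref{two} and \ref{four}).
\end{remark}

\begin{remark}(Other forms of $DC3$)
In Example \ref{two}, every string $t$ with $p_1(t)\in p_1(L)$ and $p_2(t)\in p_2(L)$ is legal. Indeed, a nonempty such $t$ begins with $a$ or $b$. If it begins with $a$, its second projection excludes $e_2$, so $t=p_1(t)\in\{a,ac,ae_1\}$. The case of $b$ is symmetric. The example therefore satisfies any version of $DC3$ that only requires synchronized products of projections of legal strings to be legal, including the version in \cite[Lemma 1]{KLfault}.
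\end{remark}

\begin{problem}
Amend $DC3$ and $DC4$ so that the characterization holds for every deterministic $A_S$, and find assumptions under which no amendment is needed.
\end{problem}

\section{TASK DECOMPOSITION FOR $n$ AGENTS}\label{main}

The first theorem keeps $DC1$ and $DC2$ and places no restriction on the projections or the event sets.

\begin{theorem}\label{general}
A deterministic automaton $A_S$ is decomposable if and only if it satisfies $DC1$, $DC2$ and the following two conditions.
\begin{itemize}
\item $DC3'$: If $w\in L$, $e$ is shared, and $p_i(we)\in L_i$ for every $i\in\loc(e)$, then $we\in L$.
\item $DC4'$: Let $w\in L$ and $e\in E_i$, where $e$ is private or $we\in L$. Then $\delta_i(x_1,e)!\Leftrightarrow\delta_i(x_2,e)!$ for all $x_1,x_2\in X_i(w)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Three lemmas are used. The first reduces bisimilarity to a comparison of single events.

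\begin{lemma}\label{onestep}
$A_S$ is decomposable if and only if, for all $w\in L$, $e\in E$ and $(x_1,\dots,x_n)\in\prod_i X_i(w)$,
\begin{equation}\label{step}
we\in L\iff \delta_i(x_i,e)!\ \text{ for every } i\in\loc(e).
\end{equation}
\end{lemma}

The second is the part of \cite[Theorem 1]{KL} that is true in general.

\begin{lemma}\label{necessary}
If $A_S$ is decomposable, it satisfies $DC1$, $DC2$ and $DC3_m$ for every $m\ge2$.
\end{lemma}

The third shows what $DC1$ and $DC2$ accomplish.

\begin{lemma}\label{private}
Assume $DC1$ and $DC2$, and let $\loc(e)=\{i\}$. If $\delta_i([q]_i,e)!$, then $\delta(q,e)!$.
\end{lemma}

\textbf{Sufficiency:} We verify (\ref{step}). Let $q=\delta(q_0,w)$, so that $[q]_i\in X_i(w)$ by (\ref{class}). If $we\in L$, then $[q]_i$ enables $e$ for each $i\in\loc(e)$, and by $DC4'$ so does $x_i$. Conversely, let $x_i$ enable $e$ for each $i\in\loc(e)$. If $e$ is shared, $DC3'$ gives $we\in L$. If $\loc(e)=\{i\}$, then $[q]_i$ enables $e$ by $DC4'$, and Lemma \ref{private} gives $we\in L$.

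\textbf{Necessity:} Lemma \ref{necessary} gives $DC1$ and $DC2$. For $w\in L$, no $X_i(w)$ is empty, so any choice of states $x_i\in X_i(w)$ for some of the agents extends to a tuple satisfying (\ref{step}). For $DC3'$, choose for each $i\in\loc(e)$ a state $x_i$ that enables $e$. For $DC4'$, observe from (\ref{step}) that every state of $X_i(w)$ enables $e$ if $we\in L$, and that none does if $e$ is private and $we\notin L$.
\end{IEEEproof}

\begin{remark}(Meaning of the amendments)
The condition $DC3'$ consults all agents of a shared event at once, and it consults their actual local automata. It rejects Example \ref{three} at $w=\varepsilon$ and Example \ref{two} at $w=ae_1$. The condition $DC4'$ tolerates local disagreement about an illegal shared event, since by $DC3'$ another agent blocks that event. This is what happens in Example \ref{four}.
\end{remark}

The second theorem returns to the original conditions.

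\begin{theorem}\label{original}
Let $A_S$ be a deterministic automaton with exact projections.
\begin{itemize}
\item[(a)] $A_S$ is decomposable if and only if it satisfies $DC1$, $DC2$, $DC3_n$ and $DC4$.
\item[(b)] If, in addition, the event sets are forest-like, then $A_S$ is decomposable if and only if it satisfies $DC1$, $DC2$, $DC3$ and $DC4$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Two lemmas connect the original conditions with the amended ones.

\begin{lemma}\label{dc4}
$DC4$ implies $DC4'$. If the projections are exact, the converse holds too.
\end{lemma}

\begin{lemma}\label{dc3}
Let the projections be exact. Then $DC3_n$ implies $DC3'$. If the event sets are also forest-like, then $DC1$, $DC2$ and $DC3$ together imply $DC3'$.
\end{lemma}

In both parts, these lemmas turn the listed conditions into those of Theorem \ref{general}, which gives decomposability. Conversely, a decomposable $A_S$ satisfies $DC1$, $DC2$, $DC3$ and $DC3_n$ by Lemma \ref{necessary}. It satisfies $DC4$ by Theorem \ref{general} and Lemma \ref{dc4}.
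\end{IEEEproof}

Examples \ref{two} and \ref{four} have two agents, so exactness cannot be dropped from either direction of either part. Example \ref{three} has exact projections, so the assumption on the event sets cannot be dropped from (b).

\begin{remark}(Checking $DC3'$)
Under $DC4$, all states of $X_i(w)$ enable the same events; see (\ref{residual}) below. By (\ref{class}), $DC3'$ then becomes a condition on states: a shared event $e$ that is enabled at $[q]_i$ for every $i\in\loc(e)$ must be enabled at $q$. This is the kind of condition used in \cite{Morin,CMT}. For a finite automaton, given its projections, it can be checked in $O(n|Q||E|)$ steps without forming $B$.
\end{remark}

The cooperative tasking result \cite[Theorem 2]{KL} needs the same repair. It fails for Examples \ref{three} and \ref{two} when each local plant and each local controller is taken to be $P_i(A_S)$. Its corrected form is as follows.

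\begin{corollary}
Let a deterministic $A_S$ satisfy $DC1$, $DC2$, $DC3'$ and $DC4'$. If plants $A_{P_i}$ and controllers $A_{C_i}$ over $E_i$ satisfy $A_{C_i}\|A_{P_i}\cong P_i(A_S)$ for every $i$, then $\|_i(A_{C_i}\|A_{P_i})\cong A_S$.
\end{corollary}

\begin{IEEEproof}
Relate two tuples when their coordinates are related by the given local bisimulations. A transition on $e$ is matched separately in each coordinate $i\in\loc(e)$. Hence $\|_i(A_{C_i}\|A_{P_i})\cong B$, and $B\cong A_S$ by Theorem \ref{general}.
\end{IEEEproof}

\section{CONCLUSION}\label{conclusion}

Taken together, $DC1$--$DC4$ are neither sufficient nor necessary for the decomposability of a deterministic task automaton. Amending the last two gives a characterization for all deterministic automata, and its proof compares one event at a time. The original characterization remains valid for exact projections over forest-like event sets. For exact projections over arbitrary event sets, it is valid once $DC3$ is imposed on $n$ strings. Results that invoke the original theorem should be checked against these assumptions.

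\appendices

\section{Proof for Lemma \ref{onestep}}

Let $R$ consist of the pairs $(\delta(q_0,w),z)$, where $w\in L$ and $B$ reaches $z$ on $w$. By (\ref{product}), condition (\ref{step}) says that the two states of each pair in $R$ enable the same events. If so, $R$ is a bisimulation, since any two $e$-successors of such states form a pair of $R$ for the string $we$. Conversely, since $A_S$ is deterministic, induction on $w$ shows that every bisimulation between $A_S$ and $B$ contains $R$. States related by a bisimulation enable the same events.

\section{Proof for Lemma \ref{necessary}}

Bisimilar automata have the same language, so $L=L(B)\supseteq\bigcap_i p_i^{-1}(p_i(L))$. Thus a string is legal as soon as its $i$-th projection lies in $p_i(L)$ for every $i$. Write $q=\delta(q_0,w)$, and let $e_1,e_2$ be independent.

For $DC1$, the string $p_i(we_1e_2)=p_i(we_2e_1)$ equals $p_i(we_1)$ or $p_i(we_2)$. For $DC2$, the strings $we_1e_2s$ and $we_2e_1s$ have the same projections. For $DC3_m$, take $t$ as in (\ref{mix}). Each $p_i(wt)$ is a prefix of some $p_i(ws_k)$, and so it lies in $p_i(L)$.

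\section{Proof for Lemma \ref{private}}

Consider a transition $r\xrightarrow{f}r'$ with $f\notin E_i$. The events $e$ and $f$ are independent. If $r$ enables $e$, then $DC1$ gives $\delta(r,fe)!$, so $r'$ enables $e$. If $r'$ enables $e$, then $DC2$ gives $\delta(r,ef)!$, so $r$ enables $e$. Such transitions generate $\sim_i$. Hence, if one state of $[q]_i$ enables $e$, then all do.

\section{Proof for Lemma \ref{dc4}}

Write $L_i(x)=\{t:\delta_i(x,t)!\}$. Both implications pass through the property
\begin{equation}\label{residual}
L_i(x)=\{t: ut\in L_i\}\ \text{ whenever $P_i(A_S)$ reaches $x$ on $u$.}
\end{equation}

Under $DC4$, every $x'\in\delta_i(x,e)$ has $L_i(x')=\{t:et\in L_i(x)\}$. Induction on $u$ gives (\ref{residual}). So all states of $X_i(w)$ enable the same strings, which implies $DC4'$.

Now assume $DC4'$ and exactness. Let $x$ be reached on $u$, and let $ue\in L_i$. By exactness and prefix-closure, there is $we\in L$ with $p_i(w)=u$. The state $[\delta(q_0,w)]_i\in X_i(w)$ enables $e$, so $x$ does too, by $DC4'$. Applying this to the events of $t$ in turn shows that $ut\in L_i$ implies $t\in L_i(x)$. The reverse implication is immediate, so (\ref{residual}) holds. Two $e$-successors of one state are reached on a common string, and $DC4$ follows.

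\section{Proof for Lemma \ref{dc3}}

Let $w$ and $e$ satisfy the hypothesis of $DC3'$, and put $v=we$. For $i\in\loc(e)$, exactness provides $s_i\in L$ with $p_i(s_i)=p_i(v)$. For the other agents, $s_i=w$ has this property. We must show that $v\in L$.

\textbf{Under $DC3_n$:} Take distinct $i,j\in\loc(e)$. Both $s_i$ and $s_j$ project on $E_i\cap E_j$ to the nonempty string $p_{E_i\cap E_j}(v)$. So (\ref{mix}) applies to $s_1,\dots,s_n$ at $q_0$ and gives $v\in L$.

\textbf{Under $DC1$--$DC3$, for forest-like event sets:} Number the agents so that each set $\{1,\dots,k\}$ is connected in the tree. We construct $t_k\in L$ with $p_i(t_k)=p_i(v)$ for all $i\le k$. This suffices: $t_n$ contains the shared event $e$, so $DC3$ for the pair $t_n,t_n$ gives $v\in L$.

Start with $t_1=s_1$. For $k>1$, let $j<k$ be adjacent to $k$. Deleting the edge $jk$ splits the agents into $U\supseteq\{1,\dots,k-1\}$ and $V\ni k$. Put $F=\bigcup_{i\in U}E_i$ and $G=\bigcup_{i\in V}E_i$. Since the agents of each event are connected, $F\cap G=E_j\cap E_k$. Both $t_{k-1}$ and $s_k$ project on this set to $p_{E_j\cap E_k}(v)=c_1\cdots c_r$. We can therefore write
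\[
u=p_F(t_{k-1})=u_0c_1u_1\cdots c_ru_r,\qquad u'=p_G(s_k)=u_0'c_1u_1'\cdots c_ru_r',
\]
with $u_l\in(F\setminus G)^*$ and $u_l'\in(G\setminus F)^*$. Define
\[
t_k=u_0u_0'\,c_1\,u_1u_1'\cdots c_r\,u_ru_r'.
\]
Then $p_i(t_k)=p_i(t_{k-1})$ for $i\in U$ and $p_i(t_k)=p_i(s_k)$ for $i\in V$. So $t_k$ has the required projections. If $r>0$, it is legal by $DC3$ for the pair $t_{k-1},s_k$.

If $r=0$, then $t_k=uu'$. Every event of $F\setminus G$ is independent of every event of $G\setminus F$. By $DC2$, we may move the events of $u$ to the front of $t_{k-1}$ and those of $u'$ to the front of $s_k$. Hence $u,u'\in L$. We show by induction on total length that any prefix of $u$ followed by any prefix of $u'$ is legal. This is clear if either prefix is empty. For prefixes $yf$ and $y'g$ ending in events $f$ and $g$, induction gives $yfy'\in L$ and $yy'g\in L$. Then $yy'f\in L$ by $DC2$, so $yy'fg\in L$ by $DC1$, and so $yfy'g\in L$ by $DC2$. In particular, $t_k=uu'\in L$.

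\end{document}
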